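# A Shorter Tale of Two Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

Many parity game solvers work by splitting the game into attractors. Van Dijk's Two Counters game gives a lower bound, exponential in the square root of the number of vertices, for three such methods at once: Zielonka's recursive algorithm, priority promotion including its delayed promotion policy, and tangle learning. The published analysis combines solver traces with proof sketches.

We give a short, complete proof of this lower bound, for the algorithms without preprocessing, using a smaller variant of the game. The variant has $n=N^2+8N+7$ vertices and forces at least $2(2^N-1)=\Omega(2^{\sqrt n})$ steps. The recursive algorithm is handled by a direct induction. Priority promotion and tangle learning are handled by one lemma, which shows that they always face exactly one closed region.

## 1 Introduction

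In a parity game, two players push a token forever through a finite graph whose vertices carry priorities. The parity of the largest recurring priority decides who wins. Model checking for the modal $\mu$-calculus and reactive synthesis both reduce to solving these games. Polynomial-time algorithms have been announced in recent preprints (see [5] and its references). The solvers that perform well in experiments, however, are largely based on attractors [7]. They include the recursive algorithm [12], priority promotion [1, 2, 3] and tangle learning [6].

Van Dijk [8] found a single family of games that is hard for all of these. His game has one binary counter for each player, and the counters advance in turns. With $N$ bits it has $3N^2+5N$ vertices and takes at least $2(2^N-1)$ steps. It gave the first superpolynomial lower bound for delayed promotion and for tangle learning. The bound is supported in [8] by experiments, by proof sketches for the recursive algorithm and priority promotion, and by an explanation of the design for tangle learning.

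We prove the same step count for the same algorithms, run without preprocessing. We keep van Dijk's plan: there are two interleaved counters, unset low bits distract the higher bits, and tangles record the state of the bits above them. We also keep his vertex names $\mathbf l,\mathbf t,\mathbf z$. He in turn credits a construction of Friedmann [10] as an inspiration.

The simplification comes from changing the graph. A counter only increases, so its value has changed exactly when some bit that was 0 is now 1. This one-sided test needs just one vertex for each bit tested, and it replaces the chains of two-way selectors in [8]. The "high" vertices of [8] are dropped as well. The decompositions that the solvers compute can then be written down explicitly, and only their lowest region is closed. Policies that choose among closed regions therefore have nothing to choose.

The theorem is about this smaller graph, and we do not re-derive the traces reported for the original one. The smaller size also gives the bound $\Omega(2^{\sqrt n})$ with constant 1 in the exponent, where $3N^2+5N$ vertices give $\Omega(2^{\sqrt{n/3}})$.

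## 2 Preliminaries

We write $0$ for player Even, $1$ for player Odd, and $\bar\alpha=1-\alpha$. A *parity game* is a finite directed graph in which every vertex has an owner, a priority in $\mathbb N$ and at least one successor. The owner of the current vertex picks the next one. Player $\alpha$ wins a play if the largest priority seen infinitely often has parity $\alpha$. A *dominion* of $\alpha$ is a set in which $\alpha$ can keep the play and win. A *subgame* is an induced subgraph in which every vertex still has a successor.

The *attractor* of a set $A$ for $\alpha$ in a subgame $H$ is the least set $Z\supseteq A$ that contains every $\alpha$-vertex of $H$ with a successor in $Z$, and every $\bar\alpha$-vertex of $H$ whose successors in $H$ all lie in $Z$. When an $\alpha$-vertex is added, a successor already in $Z$ is recorded as its *strategy*. Removing an attractor leaves a subgame.

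A *decomposition* repeatedly takes the largest priority $p$ of the current subgame and removes the attractor, for player $p\bmod 2$, of the vertices of priority $p$. The removed set is a *region* of that player, and its vertices of priority $p$ are its *top*. Regions removed earlier are *higher*.

A region of $\alpha$ is *closed* if each of its $\alpha$-vertices has a successor in it and none of its $\bar\alpha$-vertices has a successor in the subgame that remains. Otherwise it is *open*. Its *escapes* are the vertices outside it that are successors of its $\bar\alpha$-vertices. A closed region without escapes is a dominion.

## 3 Recursive Algorithm

The recursive algorithm [12] returns the winning regions of a subgame $H$. Suppose that $H$ is nonempty and that its largest priority has parity $\alpha$. The algorithm computes the $\alpha$-attractor $A$ of the vertices with that priority and calls itself on $H\setminus A$. It then computes the $\bar\alpha$-attractor $B$, in $H$, of the set that $\bar\alpha$ wins in $H\setminus A$. If $B$ is larger than that set, it calls itself again, on $H\setminus B$.

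## 4 Priority Promotion

Priority promotion stores regions together with their strategies and sweeps the priorities downwards. At priority $p$ it works in the subgame left by the higher regions. It attracts to the vertices of priority $p$ together with what remains of the stored region of priority $p$, unless that region has been discarded.

To *promote* a closed region is to merge it into the lowest region that contains one of its escapes. The higher regions stay as they are, and the sweep resumes by attracting to the merged region. Each lower region is either kept or discarded.

The variants differ as follows.

- PP [1] discards all lower regions.
- PP+ [2] discards the lower regions of the other player.
- RR [3] discards a lower region when its stored strategy has been broken.
- DP [2] and RRDP [7] are built on PP+ and RR. They may put a promotion on hold and continue the sweep. Promotions on hold are dealt with when the sweep has no region left.

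We need only two properties, which all five variants have by these definitions (see also [8, Section 4]).

**(P1)** If no promotion is on hold, and the first closed region found is the lowest region and has an escape, then that region is promoted.

**(P2)** After a promotion, a lower region of the other player is discarded if the strategy of one of its remaining vertices points into the enlarged region.

## 5 Tangles and Tangle Learning

A *tangle* of $\alpha$ is a set of vertices with a strategy for $\alpha$ under which the set is strongly connected and all its cycles are won by $\alpha$ [6]. Its escapes are defined as for regions. Given a set $\mathcal T$ of tangles, the *tangle attractor* for $\alpha$ in $H$ has one extra rule: an $\alpha$-tangle of $\mathcal T$ contained in $H$ is added once all its escapes in $H$ have been attracted.

Tangle learning (TL) starts with $\mathcal T=\emptyset$. In each round it decomposes the game with the tangle attractor. It then adds to $\mathcal T$ the bottom strongly connected components of the closed regions, restricted to their strategies. A tangle without escapes is a dominion and is removed with its attractor. In alternating tangle learning (ATL), one player learns tangles for as long as possible, and then the other takes over.

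## 6 A Smaller Pair of Counters

The game $G_N$ has bits $k=0,\dots,N$, where bit $0$ is the least significant. Bit $k$ consists of the following vertices, for $\alpha\in\{0,1\}$.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $\mathbf l^\alpha_k$ | $\alpha$ | $2k+3+\alpha$ | $\mathbf t^\alpha_k$ |
| $\mathbf t^0_k$ | Odd | $0$ | $\mathbf z^0_k$; $\ \mathbf s^0_{k,j}$ for $j>k$ |
| $\mathbf t^1_k$ | Even | $1$ | $\mathbf z^1_k$; $\ \mathbf s^1_{k,j}$ and $\mathbf g_j$ for $j>k$ |
| $\mathbf s^\alpha_{k,j}\ \ (k<j\le N)$ | $\alpha$ | $\alpha$ | $\mathbf z^\alpha_k$; $\ \mathbf l^{\bar\alpha}_j$ |
| $\mathbf z^0_k$ | Even | $0$ | $\mathbf t^0_k$; $\ \mathbf l^1_j$ for $j<k$; $\ \mathbf g_j$ for $j>k$ |
| $\mathbf z^1_k$ | Odd | $1$ | $\mathbf t^1_k$; $\ \mathbf l^0_k$ |
| $\mathbf g_k$ | Odd | $0$ | $\mathbf l^0_k$; $\ \mathbf l^1_k$ |

There are $n=7(N+1)+N(N+1)=N^2+8N+7$ vertices and $O(n)$ edges. The vertices $\mathbf t^\alpha_k$, $\mathbf z^\alpha_k$ and $\mathbf s^\alpha_{k,j}$ for $j>k$ form *gadget $k$* of player $\alpha$, and $\mathbf l^\alpha_k$ is its *entry*. We write $S^\alpha_j=\{\mathbf s^\alpha_{k,j}\mid k<j\}$.

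Let $0\le c<2^N$ have binary digits $c_k$, so that $c_N=0$. Bit $k$ is *set* if $c_k=1$. The *current tangle* of a gadget is
$$T^\alpha_k(c)=\{\mathbf t^\alpha_k,\mathbf z^\alpha_k\}\cup\{\mathbf s^\alpha_{k,j}\mid j>k,\ c_j=1\},$$
with the strategy $\mathbf s\to\mathbf z\to\mathbf t$, the only one that stays inside it. Its escapes are the other $\mathbf s$-vertices of the gadget and, if $\alpha=1$, all $\mathbf g_j$ with $j>k$.

A tangle $T^\alpha_k(d)$ is *stale* for $c$ if $d_j=0$ and $c_j=1$ for some $j>k$. It then has an escape, namely $\mathbf s^\alpha_{k,j}$, inside the current tangle of its own gadget.

The intended run is as follows. An entry has a priority that favours the opponent, so it is a distraction in the sense of [8] until the tangle behind it is learned. Even's gadget $k$ is distracted until Odd has set all lower bits. Odd's gadget $k$ is distracted until Even has set bit $k$. Once both players have set bit $k$, all the lower tangles are stale.

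Between Even's move and Odd's move, the vertex $\mathbf g_k$ stops Odd from making progress on the lower bits. The next lemma makes this precise.

**Lemma 1.** *Let $Z$ be an attractor of Even in a subgame $H$ of $G_N$. If $Z$ contains $\mathbf g_i$ and every entry in $H$ of a bit $j\ge i$, then $Z$ contains all vertices in $H$ of the bits below $i$.*

*Proof.* For $k<i$, the vertices $\mathbf z^0_k$ and $\mathbf t^1_k$ belong to Even and have an edge to $\mathbf g_i$. Take the other vertices of these bits type by type, in the order $\mathbf l^1,\mathbf s^0,\mathbf t^0,\mathbf l^0,\mathbf g,\mathbf z^1,\mathbf s^1$. When a vertex is reached, all its successors in $H$ are already in $Z$. ∎

## 7 Analysis

**Theorem.** *Let $N\ge1$ and run the algorithms of Sections 3–5 on $G_N$, without preprocessing.*

1. *The recursive algorithm makes at least $2^{N+1}$ calls.*
2. *PP, PP+, RR, DP and RRDP each make at least $2(2^N-1)$ promotions.*
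3. *TL and ATL each learn exactly $2(2^N-1)$ tangles before their first dominion.*

*Since $\sqrt n<N+4$, each of these algorithms takes $\Omega(2^{\sqrt n})$ steps.*

The three parts are Lemmas 2, 4 and 5.

### 7.1 Recursive algorithm

**Lemma 2.** *The recursive algorithm makes at least $2^{N+1}$ calls on $G_N$.*

*Proof.* For $-1\le k\le N$, a *$k$-game* consists of bits $0,\dots,k$ and some of Even's higher gadgets, with an arbitrary subset of $\bigcup_{j>k}(S^0_j\cup S^1_j)$ deleted. The game $G_N$ is an $N$-game. So it suffices to show that a call on a $k$-game $H$ with $k\ge0$ leads to two calls on $(k-1)$-games.

Even's attractor $A$ of the top vertex $\mathbf l^1_k$ consists of $\mathbf l^1_k$, $S^0_k$ and Even's gadgets above $k$. The call on $H\setminus A$ removes Odd's attractor of $\mathbf l^0_k$, which consists of $\mathbf l^0_k$, $\mathbf g_k$, $S^1_k$ and Odd's gadget $k$. It then recurses on a $(k-1)$-game.

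In $H\setminus A$, each player's gadget $k$ is a dominion of that player. Even attracts $\mathbf l^0_k$ to her gadget, then $\mathbf g_k$, and then all lower bits by Lemma 1. Hence Odd wins exactly his gadget $k$ in $H\setminus A$.

In $H$, Odd's attractor $B$ of this gadget adds exactly $\mathbf l^1_k$ and $\mathbf g_k$. Indeed, their other predecessors belong to Even and have successors in their own gadgets. The algorithm therefore calls itself on $H\setminus B$. That call removes the attractor $\{\mathbf l^0_k\}\cup S^1_k$ and recurses on a second $(k-1)$-game. ∎

### 7.2 The decomposition

Fix $0\le c<2^N$ and write $T^\alpha_k$ for $T^\alpha_k(c)$. Let $\mathcal T$ consist of

- $T^0_k$ for every set bit $k$,
- $T^1_k$ for some set bits $k$, and
- any tangles that are stale for $c$.

Let $i$ be the highest set bit with $T^1_i\notin\mathcal T$, or $i=-1$ if there is none.

For $k<N$, let $k^+$ be the first unset bit above $k$. For an unset bit $j$, let $B_j$ consist of the set bits $k$ with $k^+=j$. This is the run of ones just below $j$. For each unset $j>i$, define
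$$
\begin{aligned}
X_j&=\{\mathbf l^1_j\}\cup S^0_j\cup T^0_{j^+}\cup\bigcup_{k\in B_j}\bigl(T^0_k\cup\{\mathbf l^0_k\}\bigr),\\
Y_j&=\{\mathbf l^0_j,\mathbf g_j\}\cup S^1_j\cup T^1_j\cup\bigcup_{k\in B_j,\ k>i}\bigl(T^1_k\cup\{\mathbf l^1_k,\mathbf g_k\}\bigr),
\end{aligned}
$$
where $T^0_{j^+}$ is omitted for $j=N$. These sets are pairwise disjoint.

**Lemma 3.** *The decomposition of $G_N$ with the tangles $\mathcal T$ begins with the regions $X_j,Y_j$, for the unset bits $j>i$ in descending order. It ends as follows.*

*(a) If $i=-1$, there is one more region, $T^0_m$, where $m$ is the lowest unset bit. If $m<N$, the lowest region that contains one of its escapes is $X_{m^+}$.*

*(b) If $i\ge0$, there are two more regions: the ordinary attractor $W$ of $\mathbf l^1_i$, and then $T^1_i$. The lowest region that contains an escape of $T^1_i$ is $Y_{i^+}$.*

*In both cases, the last region is the only closed one.*

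*Proof.* We go down the unset bits $j>i$. When the earlier sets have been removed, all entries above bit $j$ are gone. So the next top is $\mathbf l^1_j$, and after $X_j$ it is $\mathbf l^0_j$.

*Everything listed is attracted.* The vertices of $S^0_j$ and $\mathbf z^0_{j^+}$ belong to Even and have an edge to $\mathbf l^1_j$. The $\mathbf s$-vertices of $T^0_{j^+}$ follow $\mathbf z^0_{j^+}$, and then so does $\mathbf t^0_{j^+}$, whose other successors are gone. For $k\in B_j$, the only escape of $T^0_k$ in the subgame is $\mathbf s^0_{k,j}$. So this tangle is attracted, and its entry follows.

The argument for $Y_j$ is the same, starting from $\mathbf g_j$, $S^1_j$ and $\mathbf z^1_j$. Here we take $k\in B_j$ in descending order, so that each $\mathbf g$-vertex above bit $k$ is already attracted or gone.

*Nothing else is attracted.* Call a vertex *left* if it lies neither in the present set ($X_j$ or $Y_j$) nor in an earlier one. The definitions of the sets show that:

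- if a vertex of a gadget, or its entry, is left, then its whole current tangle is left;
- if $\mathbf g_k$ is left, then so is an entry of bit $k$.

Every vertex that is left thus has a successor that is left. So no further vertex of the opponent is attracted.

The edges into $X_j$ from vertices that are left are $\mathbf g_j\to\mathbf l^1_j$, edges $\mathbf t^0_k\to\mathbf s^0_{k,j}$, and edges into entries $\mathbf l^0_k$. They all start at vertices of Odd. The edges into $Y_j$ from vertices that are left are edges $\mathbf t^1_k\to\mathbf s^1_{k,j}$, edges into $\mathbf g$-vertices, and edges from $\mathbf s^0$- or $\mathbf z^0$-vertices into entries $\mathbf l^1_k$. They all start at vertices of Even. So no further vertex of the attracting player is attracted.

Finally, consider a tangle in $\mathcal T$ of the attracting player that has a vertex left. It is stale, or it is $T^\alpha_k$ with $k^+<j$, or it is $T^1_k$ with $k<i$. In each case one of its escapes is left: respectively a vertex of the current tangle, $\mathbf s^\alpha_{k,k^+}$, or $\mathbf g_i$. So no further tangle is attracted.

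*The last regions.* If $i=-1$, the sets $X_j,Y_j$ cover everything except $T^0_m$.

If $i\ge0$, they leave $\mathbf l^1_i$, $\mathbf g_i$, $T^0_{i^+}$, $T^1_i$ and vertices of the bits below $i$. Even attracts $T^0_{i^+}$ to the top $\mathbf l^1_i$ as before. She attracts $\mathbf g_i$ because $\mathbf l^0_i$ is gone, and then the lower bits by Lemma 1. The tangle $T^1_i$ has no edge to any of these vertices, so it remains.

The last region is the whole remaining subgame, so it is closed. Every other region is open, because the only successor of its top lies in a lower region. The escapes of $T^0_m$ lie in the sets $S^0_j\subseteq X_j$, one for each unset $j>m$. Those of $T^1_i$ lie in the regions $Y_j$ with $j\ge i^+$, and they include $\mathbf g_{i^+}\in Y_{i^+}$. ∎

The decomposition depends only on $c$ and $i$, and we denote it by $D(c,i)$. The proof used the tangle rule only for the tangles indexed by $B_j$. This gives the following observation.

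**(†)** Each region of $D(c,i)$ is the ordinary attractor, in its subgame, of any of its subsets that contains its top and, for $X_j$ and $Y_j$, its tangles indexed by $B_j$.

### 7.3 Priority promotion

**Lemma 4.** *Every variant of priority promotion that satisfies (P1) and (P2) makes at least $2(2^N-1)$ promotions on $G_N$.*

*Proof.* We show by induction that whenever a closed region is found, no promotion is on hold and the regions form some $D(c,i)$, where $i=-1$ or $i$ lies in the lowest run of ones of $c$. By (†), the first sweep yields $D(0,-1)$. By (P1) and Lemma 3, there are two kinds of step.

*From $D(c,-1)$ with $c<2^N-1$.* The region $T^0_m$ is merged into $X_{m^+}$. The numbers $c$ and $c+1$ agree above bit $m$, so the higher regions are also those for $c+1$. By (†), the enlarged region is $X_{m^+}$ for $c+1$, and it contains $\mathbf l^0_m$.

The stored regions below it are $Y_{m^+}$, $X_m$ and $Y_m$. If $Y_{m^+}$ is kept, put $i=m$. If it is discarded, put $i=m^+-1$. In either case, (†) shows that the sweep produces the region $Y_{m^+}$ of $D(c+1,i)$. It next produces $W$, whether or not the stored region $X_m\subseteq W$ is kept.

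Only $T^1_i$ is now left. If $i>m$, it lies in no stored region. If $i=m$, it is what remains of $Y_m$. That region is discarded by (P2), because $\mathbf z^1_m$ was attracted with strategy $\mathbf l^0_m$. The sweep thus ends in $D(c+1,i)$, with $i$ in the lowest run of ones of $c+1$.

*From $D(c,i)$ with $i\ge0$.* The region $T^1_i$ is merged into $Y_{i^+}$. Put $i'=i-1$ if $i>0$ and bit $i-1$ is set, and $i'=-1$ otherwise. By (†), the enlarged region is the region $Y_{i^+}$ of $D(c,i')$. It takes just $\mathbf l^1_i$ and $\mathbf g_i$ from $W$, the only stored region below it.

Consider the first vertex other than these two that was attracted when the region with top $\mathbf l^1_i$ was last built from scratch. It exists, because $\mathbf z^0_{i^+}$ was attracted then. It is a predecessor of $\mathbf l^1_i$ or $\mathbf g_i$, so it belongs to Even, and its strategy is one of those two vertices. By (P2), $W$ is discarded.

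All set bits below $i$ belong to $B_{i^+}$, so the lower regions of $D(c,i')$ need no tangles. By (†), the sweep ends in $D(c,i')$.

Going from $D(c,-1)$ to $D(c+1,-1)$ therefore takes at least two promotions, and no dominion is found on the way. This happens for each $c=0,\dots,2^N-2$. ∎

### 7.4 Tangle learning

**Lemma 5.** *TL and ATL learn exactly $2(2^N-1)$ tangles on $G_N$ before their first dominion.*

*Proof.* For $1\le d<2^N$, let $U^\alpha_d=T^\alpha_k(d)$, where $k$ is the lowest set bit of $d$. These tangles are distinct. We show that they are learned in the order
$$U^0_1,\ U^1_1,\ U^0_2,\ U^1_2,\ \dots$$

Let $1\le d\le c$, and let $k$ be the lowest set bit of $d$. If $d$ and $c$ agree above bit $k$, then $c_k=1$ and $U^\alpha_d=T^\alpha_k(c)$. Otherwise, their highest differing bit shows that $U^\alpha_d$ is stale for $c$. Conversely, if $c_k=1$, then $T^\alpha_k(c)=U^\alpha_d$, where $d$ is $c$ with its bits below $k$ cleared.

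Suppose that the known tangles are exactly the $U^\alpha_d$ with $d\le c$, as is the case initially for $c=0$. Then Lemma 3(a) applies, and the only closed region is $T^0_m(c)$. If $c=2^N-1$, this is a dominion. Otherwise it is $U^0_{c+1}$, which has an escape and is learned. Now Lemma 3(b) applies to $c+1$ with $i=m$. The only closed region is $U^1_{c+1}$, which has an escape and is learned next.

Since each decomposition has just one closed region, ATL learns the same sequence. ∎

## 8 Discussion

For the recursive algorithm alone, hard families of linear size were known before [8], namely those of Friedmann [9] and of Gazda and Willemse [11]. Benerecetti, Dell'Erba and Mogavero gave a family that also resists memoization [4], as well as lower bounds for priority promotion without delays [1, 2]. The achievement of [8] was one family that also defeats delayed promotion and tangle learning.

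The proof above obtains that result from one explicit decomposition. The $\mathbf s$-vertices make old tangles useless, and the $\mathbf g$-vertices keep the lower bits from producing a second closed region. The variants of priority promotion then differ only in whether Odd has to repeat some promotions.

We make no claim about solvers combined with preprocessing. Each of Even's gadgets is a dominion with at most $N+2$ vertices, so a dedicated search for such dominions would change the run.
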